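# Training the monotone combiner by moving chips

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grosman showed that a sample with binary labels has an essentially unique partitioning into quality layers. He also showed that the associated monotone classifier is optimal both in the Neyman-Pearson sense and for the AUC, and that it can be trained in polynomial time. We give a short, self-contained proof of this theorem with the same time bound. The main simplification concerns training. Every positive example receives a supply of chips, which it may place on any points above it, and single chips are moved from higher piles to lower ones. When no move is left, the gaps between the pile heights mark the optimal layers exactly. No linear program, maximum flow or recursive splitting is needed.

## 1 Introduction

In many classification tasks a larger feature value can only be evidence in favour of one of the two classes. A typical case is the combination of several classifiers, whose outputs serve as the features. We call the classes *positives* and *negatives*, and look for a score that never decreases when a feature increases.

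Grosman [1] trains such a score by cutting the sample into layers. His main result says that the *finest Neyman-Pearson partitioning*

- is unique, once layers of equal quality are merged;
- gives, at each layer boundary, a monotone region with the most positives for its number of negatives;
- maximizes the AUC among all monotone scores;
- can be found in $O(q^6)$ operations for a sample of size $q$.

The last statement is the hardest. Its proof in [1] passes through a linear program, the dual program and a maximum flow problem. A shorter proof can be assembled from the literature on isotonic regression [2, 3, 4, 5]. That proof still needs a reduction to minimum cuts, the max-flow min-cut theorem, a polynomial flow algorithm, and a recursion around them.

Here two counting lemmas replace all of this. They rest on local load balancing, an idea taken from Hajek [6] and from Sawlani and Wang [7]. The other three statements follow from one inequality and one identity. No outside result is used in the proofs.

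Section 2 fixes the notation and states the theorem. Sections 3, 4 and 5 treat Neyman-Pearson optimality, uniqueness and the AUC. Sections 6 and 7 contain the construction. Section 8 compares the proof with earlier work, and Section 9 lists two open problems.

## 2 Layers and monotone combiners

Let $S=P\cup N$ be a sample of $q\ge1$ points of $\mathbb R^k$, divided into positives and negatives. Repeated feature vectors count as different points. We use only that the componentwise relation $\le$ is reflexive and transitive on $S$.

For $A\subseteq S$ put $p(A)=|A\cap P|$ and $n(A)=|A\cap N|$. The *quality* of a nonempty $A$ is
$$\rho(A)=p(A)/|A|.$$
The Neyman-Pearson ratio used in [1] is $p/n=\rho/(1-\rho)\in[0,\infty]$, so the two quantities order subsamples in the same way. The quality of a disjoint union is a weighted mean of the qualities of its parts.

**Definition 2.1** (Layer partitioning). A subsample $U\subseteq A$ is *monotone in $A$* if $x\in U$, $z\in A$ and $x\le z$ imply $z\in U$. For $A=S$ we simply say *monotone*. A *layer partitioning* is an ordered partition $D=(L_1,\dots,L_r)$ of $S$ into nonempty sets such that every $V_i=L_1\cup\dots\cup L_i$ is monotone.

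Merging two adjacent layers gives another layer partitioning. So does splitting a layer $L$ into $(U,L\setminus U)$, where $U$ is nonempty, proper and monotone in $L$.

**Definition 2.2** (Finest partitioning). A layer partitioning is a *finest Neyman-Pearson partitioning*, or *finest* for short, if
$$\rho(L_1)\ge\dots\ge\rho(L_r),\tag{1}$$
$$p(U)\le\rho(L_i)\,|U|\quad\text{for every $i$ and every $U$ monotone in $L_i$.}\tag{2}$$
It is *reduced* if all inequalities in (1) are strict.

This agrees with [1, Definition 5.1], which, in place of (2), forbids a layer to have a partitioning of its own that satisfies (1) with some strict inequality. The first part of such a partitioning violates (2). Conversely, if $U$ violates (2), then $(U,L_i\setminus U)$ is such a partitioning.

The *score* of a finest partitioning is the function $g$ equal to $\rho(L_i)$ on $L_i$. It is non-decreasing by (1). It extends to a monotone combiner on $\mathbb R^k$ by $x\mapsto\max\{g(s):s\in S,\ s\le x\}$, with $\max\emptyset=0$.

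If $P$ and $N$ are nonempty, $\mathrm{AUC}(D)$ is the fraction of pairs in $P\times N$ whose positive lies in an earlier layer than its negative, with ties counted as one half. The level sets of any monotone score, listed from the top, form a layer partitioning with the same AUC as that score. Maximizing over layer partitionings therefore covers all monotone combiners.

**Theorem 2.3** (Grosman). *For every labeled sample the following hold.*

**(a)** *There is exactly one reduced finest partitioning $D^*$. Merging the layers of equal quality in any finest partitioning gives $D^*$.*

**(b)** *Let $D$ be $D^*$ or any output of the greedy Algorithm 1 below. Then $D$ is finest, and for every $i$ and every monotone $W$,*
$$n(W)\le n(V_i)\quad\Longrightarrow\quad p(W)\le p(V_i).$$

**(c)** *If $P,N\ne\emptyset$, a layer partitioning maximizes the AUC if and only if it is finest.*

**(d)** *$D^*$ can be computed with $q^2$ comparisons of feature vectors and $O(q^6)$ operations on integers of $O(\log q)$ bits.*

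In [1], parts (a), (b) and (c) correspond to Theorem 5.3, Lemma 4.11 and Corollary 6.5. The bound in (d) is the one obtained there by combining Theorems 6.4 and 7.15.

## 3 Neyman-Pearson layers

We first recall the greedy procedure of [1].

> **Algorithm 1: Greedy layers**
>
> While points remain, remove as the next layer a nonempty subsample that is monotone in the remainder and has the largest quality. If the first layer can have quality 1, take it as large as possible.

Both (b) and uniqueness come from the following inequality.

**Lemma 3.1.** *Let $g$ be the score of a finest partitioning. For every real $t$ and every monotone $W$,*
$$p(W)-t|W|\ \le\ \sum_{x\in W}\bigl(g(x)-t\bigr)\ \le\ \sum_{x\in S}\max\bigl(g(x)-t,0\bigr).\tag{3}$$
*The first inequality is an equality if $W$ is a union of layers. The second is an equality exactly when $\{g>t\}\subseteq W\subseteq\{g\ge t\}$.*

*Proof.* For the first inequality, apply (2) to each $W\cap L_i$ and add. There is equality in (2) for $U=\emptyset$ and for $U=L_i$. The second inequality and its equality case follow by comparing the sums term by term. □

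*Proof of Theorem 2.3(b).* At step $i$ of Algorithm 1, the set $L_i\cup L_{i+1}$ is a candidate if $i<r$, which gives (1). Every nonempty subsample monotone in $L_i$ is also a candidate, which gives (2). So the output is finest.

The implication is trivial for $i=r$. For $i<r$ put $t=\rho(L_{i+1})$. Then $0\le t<1$. For $D^*$ this holds because (1) is strict, and for Algorithm 1 because otherwise $L_1\cup L_2$ would be a larger first layer of quality 1.

The set $V_i$ gives equality throughout (3), so $p(W)-t|W|\le p(V_i)-t|V_i|$. Rearranging,
$$(1-t)\bigl(p(W)-p(V_i)\bigr)\le t\bigl(n(W)-n(V_i)\bigr)\le0.\qquad\square$$

## 4 Uniqueness

**Lemma 4.1.** *All finest partitionings have the same score. Hence they coincide after layers of equal quality are merged.*

*Proof.* The set $\{g>t\}$ is a monotone union of layers. By Lemma 3.1 it maximizes $p(W)-t|W|$ over monotone $W$, and every other maximizer contains it. It is thus the smallest maximizer, a description that does not involve the partitioning. The sets $\{g>t\}$ determine $g$, and the merged layers are the level sets of $g$. □

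To finish (a), it remains to exhibit a reduced finest partitioning. The algorithm of Sections 6 and 7 will do so.

## 5 AUC optimality

Here we keep the split-and-merge computation of [1, Theorem 6.4].

*Proof of Theorem 2.3(c).* Splitting a layer into consecutive layers $A,B$ affects only the pairs with one point in each. It changes $|P||N|\cdot\mathrm{AUC}$ by
$$\tfrac12\bigl(p(A)n(B)-n(A)p(B)\bigr)=\tfrac12|A||B|\bigl(\rho(A)-\rho(B)\bigr).\tag{4}$$
So the AUC can be increased by a merge if (1) fails, and by a split if (2) fails. Every maximizer is therefore finest, and a maximizer exists because there are finitely many partitionings.

By (4), merging layers of equal quality leaves the AUC unchanged. By Lemma 4.1, all finest partitionings then have the same AUC, which must be the maximum. □

## 6 Polynomial time construction Part I: from chips to layers

**Definition 6.1** (Stable placement). Give each positive $M$ chips. A point $z\in S$ is *admissible* for a chip owned by $a\in P$ if $a\le z$. A *placement* puts every chip on an admissible point. The *height* $h(x)$ is the number of chips on $x$, and $h(A)=\sum_{x\in A}h(x)$.

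A *move* takes one chip from its point $x$ to a point $z$ that is admissible for it and has $h(z)\le h(x)-2$. Chips never change owner. A placement is *stable* if no move is possible.

To *cut at the gaps*, list the points of $S$ by decreasing height and cut the list wherever two consecutive heights differ by at least 2.

### 6.1 Example

The sample of [1, Section 7.1] has nine points at four locations, with $v_1\le v_2\le v_4$ and $v_1\le v_3\le v_4$. Take $M=1024$. Spread the chips owned at $v_2$ evenly over the points at $v_2,v_4$. Spread those owned at $v_1$ as evenly as possible over the points at $v_1,v_3$.

| location | labels | heights |
|---|---|---|
| $v_4$ | $-$ | 512 |
| $v_2$ | $+,+,-$ | 512, 512, 512 |
| $v_3$ | $-,-,-$ | 410, 410, 410 |
| $v_1$ | $+,+$ | 409, 409 |

This placement is stable. Its only gap separates the two layers found in [1], which have qualities $1/2$ and $2/5$.

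### 6.2 General case

**Lemma 6.2.** *If $M\ge q^3$, cutting any stable placement at the gaps gives a reduced finest partitioning.*

*Proof.* Call the pieces $L_1,\dots,L_r$. Heights in different pieces differ by at least 2. Heights in the same piece differ by less than $q$.

*Step 1: The pieces are layers.* We have
$$x\le z\quad\Longrightarrow\quad h(x)\le h(z)+1.\tag{5}$$
Otherwise $x$ carries a chip, and this chip can move to $z$, which is admissible for it by transitivity. So $z$ never lies in a later piece than $x$, and every $V_i$ is monotone.

*Step 2: Every chip lies in the layer of its owner.* Suppose a chip of $a$ lies on $x$. Then $h(a)\le h(x)+1$ by (5). Also $h(x)\le h(a)+1$, since otherwise the chip could move to $a$. So $a$ and $x$ lie in the same layer.

It follows that $h(L)=Mp(L)$ for every layer $L$. Thus $M\rho(L)$ is the mean height in $L$, and (1) holds strictly.

*Step 3: No layer can be improved by splitting.* Let $U$ be monotone in a layer $L$. A chip owned in $U$ lies above its owner and, by Step 2, in $L$. Hence it lies in $U$, and $Mp(U)\le h(U)$. Therefore
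$$M\bigl(|L|\,p(U)-|U|\,p(L)\bigr)\ \le\ |L|\,h(U)-|U|\,h(L)\ =\ \sum_{x\in U}\sum_{z\in L}\bigl(h(x)-h(z)\bigr)\ <\ q^3\ \le\ M.$$
The integer $|L|\,p(U)-|U|\,p(L)$ is less than 1, so it is at most 0. This is (2). □

## 7 Polynomial time construction Part II: counting the moves

A move from $x$ to $z$ lowers $\sum_{s\in S}h(s)^2$ by
$$2\bigl(h(x)-h(z)-1\bigr)\ge2.\tag{6}$$

This already gives a polynomial algorithm. Put $q^3$ chips on each positive, so that the sum of squares is at most $q^7$, and make arbitrary moves until none is left. To reach the bound $O(q^6)$, we introduce the chips by doubling.

> **Algorithm 2: Finest partitioning by moving chips**
>
> **Input:** a sample $S=P\cup N$.
> **Output:** the partitioning $D^*$.
>
> 1. Set $M:=1$ and let each positive place its chip on itself.
> 2. While $M<q^3$, perform a *round*: replace every chip by two chips with the same owner and position, set $M:=2M$, and make moves in any order until the placement is stable.
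> 3. Cut at the gaps.

**Lemma 7.1.** *A round with $C$ chips after the doubling has at most $2C$ moves.*

*Proof.* The placement before the doubling is stable. For the first round this holds because all heights are 0 or 1. Let $h$ denote the heights just after the doubling. If a chip then lies on $x$, every point $z$ admissible for it satisfies $h(z)-h(x)\ge-2$.

Let $h'$ denote the heights after $m$ moves. Let $x_c$ and $x'_c$ be the positions of chip $c$ at these two moments. By (6) and the inequality $v^2-u^2\ge2u(v-u)$,
$$-2m\ \ge\ \sum_{s}\bigl(h'(s)^2-h(s)^2\bigr)\ \ge\ 2\sum_s h(s)\bigl(h'(s)-h(s)\bigr)\ =\ 2\sum_c\bigl(h(x'_c)-h(x_c)\bigr)\ \ge\ -4C.\qquad\square$$

*Proof of Theorem 2.3(a) and (d).* By Lemmas 7.1 and 6.2, Algorithm 2 stops and returns a reduced finest partitioning. Together with Lemma 4.1, this proves (a).

The final $M$ is less than $2q^3$, and the rounds have $2|P|,4|P|,\dots,M|P|$ chips. By Lemma 7.1 there are at most $4M|P|<8q^4$ moves in total.

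Tabulate the relation $\le$ once. Store the heights, and the number of chips of each owner on each point. These integers are less than $2q^4$. To find a move or to confirm stability, compare for each owner the highest point carrying one of its chips with its lowest admissible point. This takes $O(q^2)$ operations. So do each of the $O(\log q)$ doublings and the final sorting. The total is $O(q^6)$. □

## 8 Discussion: relationship to isotonic regression and load balancing

**Isotonic regression.** The score $g$ is the least squares isotonic regression of the labels, and Algorithm 1 is a mirror image of the classical minimum lower sets algorithm [8, 9]. Sections 3 and 4 are a compact form of known reasoning. The optimality of the superlevel sets of an isotonic fit is developed in general by Jordan, Mühlemann and Ziegel [10], and the deduction of (b) is the usual argument of Neyman and Pearson [11]. For totally ordered samples, the link with the ROC curve appears in Fawcett and Niculescu-Mizil [12].

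**Earlier constructions.** The simplest earlier route to (d) that we know is recursive partitioning. It is due to Maxwell and Muckstadt [3], and was developed for regression in [4, 5]. A complete proof along that route has three parts.

1. Finding a monotone subsample of maximum weight is reduced to a minimum cut, following Picard [2].
2. The max-flow min-cut theorem is proved, together with a polynomial bound for a flow algorithm.
3. The cuts are shown to respect the optimal layers, so that the recursion ends with the right partitioning.

The proof in [1] has the same shape, with linear programming duality in the first part and a split-and-merge loop in the third. Lemmas 6.2 and 7.1 replace all three parts. Algorithm 2 never optimizes over subsamples or searches for an augmenting path, and it finds all layers at once. In particular, the splitting subroutine of [1] and its separate cubic bound are not needed, and we do not reprove that bound.

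**Load balancing.** Hajek [6] studied consumers who spread a load over permitted locations, and the balancing of such loads by local adjustment. Sawlani and Wang [7] duplicate the edges of a graph and use locally stable orientations to approximate its densest subgraph. The sum of squared loads is used for density decompositions in [13]. In [14], approximately balanced orientations are shown to approximate every local density. Doubling is the scaling idea of Edmonds and Karp [15], and passing from a small error to an exact answer by integrality is standard.

The contribution here is to combine these ideas with the positives as consumers and the points above them as permitted locations. Transitivity then makes the heights monotone up to 1, and reflexivity keeps each chip in its owner's layer. As a result, the exact layers can be read from the gaps. We are not aware of an earlier proof of Theorem 2.3 along these lines.

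## 9 Discussion: open problems

1. **Number of moves.** Algorithm 2 matches the bound of [1], but recursive partitioning with a fast flow routine needs only $O(q^4)$ operations [5]. Does a simple rule for choosing the moves, or for moving many chips at once, reach that bound?

2. **Weighted samples.** The proof of Lemma 6.2 uses that $p(U)$ and $|U|$ are integers, as they are in Theorem 2.3. Is there an equally simple exact algorithm for arbitrary real weights, with a running time independent of the weights?

## References

[1] S. Grosman. Trainable monotone combiner. Manuscript, May 14, 2020.

[2] J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22:1268–1272, 1976.

[3] W. L. Maxwell and J. A. Muckstadt. Establishing consistent and realistic reorder intervals in production-distribution systems. *Operations Research*, 33:1316–1341, 1985.

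[4] J. Spouge, H. Wan, and W. J. Wilbur. Least squares isotonic regression in two dimensions. *Journal of Optimization Theory and Applications*, 117:585–605, 2003.

[5] R. Luss, S. Rosset, and M. Shahar. Efficient regularized isotonic regression with application to gene–gene interaction search. *Annals of Applied Statistics*, 6:253–283, 2012.

[6] B. Hajek. Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory*, 36:1398–1414, 1990.

[7] S. Sawlani and J. Wang. Near-optimal fully dynamic densest subgraph. In *Proceedings of STOC*, 2020. arXiv:1907.03037.

[8] H. D. Brunk. Maximum likelihood estimates of monotone parameters. *Annals of Mathematical Statistics*, 26:607–616, 1955.

[9] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk. *Statistical Inference under Order Restrictions*. Wiley, 1972.

[10] A. I. Jordan, A. Mühlemann, and J. F. Ziegel. Optimal solutions to the isotonic regression problem. arXiv:1904.04761, 2019.

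[11] J. Neyman and E. S. Pearson. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.

[12] T. Fawcett and A. Niculescu-Mizil. PAV and the ROC convex hull. *Machine Learning*, 68:97–106, 2007.

[13] M. Danisch, T.-H. H. Chan, and M. Sozio. Large scale density-friendly graph decomposition via convex programming. In *Proceedings of WWW*, 2017.

[14] A. B. Christiansen, I. van der Hoog, and E. Rotenberg. Local density and its distributed approximation. arXiv:2411.12694, 2024.

[15] J. Edmonds and R. M. Karp. Theoretical improvements in algorithmic efficiency for network flow problems. *Journal of the ACM*, 19:248–264, 1972.
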